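# The Price of Not Refitting in Profiled Sequential Screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Profiled sequential screening (Wang, 2010, PSS) subtracts each selected predictor from the response once and never refits, because factor profiled predictors are uncorrelated. We ask what this shortcut costs. We place PSS in a family that makes $r$ backfitting sweeps per step. Here $r=0$ is independent screening, $r=1$ is PSS, and $r\to\infty$ is a full refit. We show that the method behaves as if the noise variance were increased by $n^{-r}\sum_j\binom{j-1}{r}a_j^2$, where $a_1\ge\cdots\ge a_s$ are the standardized coefficient sizes. This gives a selection threshold with its exact constant, under estimated factors and endogeneity. PSS loses nothing if the signal-to-noise ratio is $o(n/s)$, but it can lose a great deal otherwise. With $s$ normal coefficients and no noise, its critical sample size is $0.481\,s^2\sqrt{\log p}$, whereas a full refit needs only about $2s\log p$ observations. For $r$ sweeps the exponent of $s$ is $(r+3)/(r+1)$, and we obtain the limiting success probability in closed form.

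KEY WORDS: Backfitting; Factor Profiling; Forward Regression; Path Consistency; Profiled Sequential Screening; Screening Consistency; Self-Noise

## 1. INTRODUCTION

When the predictor dimension $p$ far exceeds the sample size $n$, variables are often screened by marginal correlation (Fan and Lv, 2008) or by forward regression (Wang, 2009, FR). Wang (2010, 2012) suggested first projecting out the latent factors shared by the predictors. Marginal screening then becomes profiled independent screening (PIS). Wang (2010) also proposed PSS, which removes one marginal fit from the response at each step. It omits the joint refit of FR, since the profiled predictors are uncorrelated. In other words, PSS is matching pursuit (Mallat and Zhang, 1993) in which no variable may be used twice. Wang (2010) supported it by numerical studies only.

The two neighbors of PSS are well studied for independent normal predictors. Suppose there are $s$ nonzero coefficients, with sizes $a=(a_1,\dots,a_s)^\top$ in decreasing order, and the noise variance is $\sigma^2$. Fletcher et al. (2009) showed that marginal screening succeeds if $na_s^2>(8+\delta)(\sigma^2+\|a\|^2)\log(p-s)$, and that even best subset selection fails if $na_s^2<(2-\delta)\sigma^2\log(p-s)$. Orthogonal matching pursuit (OMP) refits by least squares, as FR does. Without noise, it succeeds from $(2+\delta)s\log p$ observations, whatever the coefficient sizes (Tropp and Gilbert, 2007; Fletcher and Rangan, 2012); see also Joseph (2013) and Wen et al. (2020). These results for OMP rely on the exact refit.

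Cheap substitutes for the refit have been proposed before (Blumensath and Davies, 2008). Repeated marginal fitting is known in communications as linear interference cancellation (Rasmussen et al., 2000; Trichard et al., 2002), where the active set is given in advance. To our knowledge, no sharp selection threshold is available for a greedy method that refits incompletely.

The profiled predictors are uncorrelated in the population but not in the sample. Every subtraction made by PSS therefore leaves an error that is never removed. We call the sum of these errors *self-noise*. We compute its size for any fixed number of sweeps, and prove that it enters the selection threshold exactly as ordinary noise does. This identifies when the shortcut is free. For random coefficients, it also yields the sparsity exponents $3,2,5/3,3/2,\dots$, which descend from that of PIS to that of OMP.

Section 2 introduces the methods and states the threshold. Section 3 treats random coefficients, stopping, and longer paths. Section 4 works out two examples, and Section 5 concludes. All proofs are in the Appendix.

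## 2. SELF-NOISE THEORY

### 2.1. Model and Notations

We use the model of Wang (2010). For $1\le i\le n$,
$$Y_i=X_i^\top\theta+Z_i^\top\alpha+\tilde\varepsilon_i,\qquad X_i=BZ_i+\widetilde X_i. \tag{2.1}$$
Here $Z_i\in\mathbb R^d$ is a latent factor, and $\alpha\ne0$ produces endogeneity. The coordinates of $\widetilde X_i\in\mathbb R^p$ are independent with variances $\tilde\sigma_j^2$, and $\mathrm{var}(\tilde\varepsilon_i)=\sigma^2\ge0$. The parameters may vary with $n$.

Put $a_j=\tilde\sigma_j|\theta_j|$. Label the predictors so that the true model is $\mathcal M_T=\{1,\dots,s\}$ and $a_1\ge\cdots\ge a_s>0$.

Let $\mathbb Y$ be the response vector and $\mathbb X=(\mathbb X_1,\dots,\mathbb X_p)$ the design matrix. Let $\widehat Q$ project onto the orthogonal complement of the $d$ leading eigenvectors of $\mathbb X\mathbb X^\top$. The profiled response is $\widehat{\mathbb Y}=\widehat Q\mathbb Y$, and the standardized profiled predictors are $\hat u_j=\widehat Q\mathbb X_j/\|\widehat Q\mathbb X_j\|$.

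### 2.2. Screening with Several Sweeps

For a fixed integer $r\ge0$, define PSS($r$) as follows.

Step (1) (*Initialization*). Set $\mathcal M_{(0)}=\emptyset$ and $\widehat{\mathbb Y}^{(0)}=\widehat{\mathbb Y}$.

Step (2) (*Screening*). At step $k\ge1$, let $j_k$ maximize $|\hat u_j^\top\widehat{\mathbb Y}^{(k-1)}|$ over $j\notin\mathcal M_{(k-1)}$, with ties broken by index. Set $\mathcal M_{(k)}=\{j_1,\dots,j_k\}$.

Step (3) (*Elimination*). Compute the following residual and return to Step (2):
$$\widehat{\mathbb Y}^{(k)}=\Big\{(I-\hat u_{j_k}\hat u_{j_k}^\top)\cdots(I-\hat u_{j_1}\hat u_{j_1}^\top)\Big\}^r\,\widehat{\mathbb Y}. \tag{2.2}$$

PSS(0) is PIS with standardized profiled predictors, and PSS(1) gives exactly the PSS path. As $r\to\infty$, (2.2) tends to the least squares residual (Halperin, 1962), which gives OMP. The path contains the true model if and only if $\mathcal M_{(s)}=\mathcal M_T$.

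### 2.3. The Selection Threshold

We begin with the case in which the refit can be omitted.

**Theorem 1.** *Assume conditions (A1)–(A3) of Appendix A and $\|a\|^2=o\{\sigma^2(n/s)^r\}$. Then $P(\mathcal M_{(s)}=\mathcal M_T)$ tends to 1 if $\liminf na_s^2/(2\sigma^2\log p)>1$, and to 0 if $\limsup na_s^2/(2\sigma^2\log p)<1$.*

So PSS reaches the bound of Fletcher et al. (2009) for best subset selection whenever $\|a\|^2/\sigma^2=o(n/s)$. This includes any fixed model with positive noise, and justifies the shortcut there. To go beyond this range, define
$$\Omega_r=\frac1{n^r}\sum_{j=1}^s\binom{j-1}{r}a_j^2,\qquad \rho_r=\frac{na_s^2}{2(\sigma^2+\Omega_r)\log p}. \tag{2.3}$$
Our main result has no restriction on the signal-to-noise ratio.

**Theorem 2.** *Assume (A1)–(A4), and either (A5) or $s\Omega_r/n=o(\sigma^2)$. Then $P(\mathcal M_{(s)}=\mathcal M_T)$ tends to 1 if $\liminf\rho_r>1$, and to 0 if $\limsup\rho_r<1$.*

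The self-noise is $\Omega_0=\|a\|^2$ for PIS and $\Omega_1=n^{-1}\sum_j(j-1)a_j^2$ for PSS. The binomial weights have a simple interpretation. Variables enter roughly in order of size, and in one sweep each variable passes an error to those that entered before it. After $r$ sweeps, the effect of variable $j$ has traveled along $\binom{j-1}{r}$ decreasing chains, each contributing variance $a_j^2/n^r$.

The difficulty in making this rigorous is that the order of entry depends on the same sample correlations that create the errors. Lemmas L3 and L4 handle this dependence.

## 3. CONSEQUENCES FOR VARIABLE SELECTION

### 3.1. Random Coefficients

Among $s$ coefficients drawn from a density that is positive at zero, the smallest is of order $1/s$. Self-noise can then decide the outcome.

**Theorem 3.** *Assume (A1), (A2), $\log n=o(\log p)$, $s\log p=o(n)$, $s\to\infty$, and that $\sigma$ and $\|\alpha\|$ are bounded. Let the nonzero values $\tilde\sigma_j\theta_j$, before sorting, be independent copies $\xi_1,\dots,\xi_s$ of a variable with finite variance, independent of $(Z_i,\widetilde X_i,\tilde\varepsilon_i)_{i\le n}$. Suppose their density $f$ is continuous and positive at 0, and put $c_r=E\min(\xi_1^2,\dots,\xi_{r+1}^2)/(r+1)!$. Then*
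$$P(\mathcal M_{(s)}=\mathcal M_T)=\exp\left[-2f(0)\,s\left\{\frac{2\log p}{n}\Big(\sigma^2+\frac{c_rs^{r+1}}{n^r}\Big)\right\}^{1/2}\right]+o(1).$$
*For $\sigma=0$, the right side equals $\exp\{-(n_r/n)^{(r+1)/2}\}+o(1)$, where*
$$n_r=\big\{8f(0)^2c_r\,s^{r+3}\log p\big\}^{1/(r+1)}. \tag{3.1}$$

### 3.2. A Stopping Rule

In practice $s$ is unknown. Fix $\epsilon>0$, and let $\hat s$ be the first $k$ such that
$$\max_{j\notin\mathcal M_{(k)}}\big(\hat u_j^\top\widehat{\mathbb Y}^{(k)}\big)^2\le(1+\epsilon)\frac{2\log p}{n}\,\big\|\widehat{\mathbb Y}^{(k)}\big\|^2 .$$
Fletcher and Rangan (2012) and Joseph (2013) used rules of this form for OMP.

**Theorem 4.** *Under the assumptions of Theorem 1 or Theorem 2, if $\liminf\rho_r>1+\epsilon$, then $P(\mathcal M_{(\hat s)}=\mathcal M_T)\to1$.*

For PSS, $\hat s$ is the first local minimizer of a BIC computed from the sequential residuals. Its penalty per variable is asymptotically $2(1+\epsilon)\log p/n$, lighter than the $\log n\log p/n$ of Wang (2010).

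### 3.3. Longer Solution Paths

One might hope that a variable just below the threshold is merely delayed, so that PSS remains screening consistent. This does not happen.

**Theorem 5.** *Let $r=1$. Assume (A1)–(A5) and $0<\liminf\rho_1\le\limsup\rho_1<1$. Then $P(s\in\mathcal M_{(K)})\to0$ for every sequence $K=o(n)$.*

This covers the customary screening size $n/\log n$. Tiomoko (2026, Theorem 8.2) found a related effect for componentwise boosting, with fixed sparsity, a fixed number of rounds, and $\log p$ proportional to $n$.

## 4. EXAMPLES

In both examples, $\sigma=0$, $\alpha$ is bounded, and $(\log p)^r=o(s^2)$. The last condition places the critical sample size in the range $s\log p=o(n)$.

*Example 1.* Take standard normal coefficients. Then $f(0)^2=1/(2\pi)$, $c_0=1$, and $c_1=1/2-1/\pi$. Formula (3.1) gives the following values.

| Method | Critical sample size $n_r$ | Limiting success probability at $n\sim xn_r$ |
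|---|---|---|
| PIS ($r=0$) | $(4/\pi)\,s^3\log p$ | $\exp(-x^{-1/2})$ |
| PSS ($r=1$) | $\pi^{-1}\sqrt{2\pi-4}\;s^2\sqrt{\log p}$ | $\exp(-x^{-1})$ |
| PSS(2) | $(4c_2/\pi)^{1/3}s^{5/3}(\log p)^{1/3}$ | $\exp(-x^{-3/2})$ |

When $d=0$, OMP needs at most $(2+\delta)s\log p$ observations. Omitting the refit thus costs a factor of order at least $s/\sqrt{\log p}$, even for exactly independent predictors.

*Example 2.* Take $a_j=s+1-j$. Conditions (A4) and (A5) hold, and $\Omega_r\sim2s^{r+3}/\{(r+3)!\,n^r\}$. By Theorem 2, the success probability jumps from 0 to 1 at $n^{r+1}=4s^{r+3}\log p/(r+3)!$. For PSS, this is $n=s^2\sqrt{(\log p)/6}$.

## 5. CONCLUDING REMARKS

Factor profiling makes the refit unnecessary when the signal-to-noise ratio is small compared with $n/s$. Beyond that range, PSS can be limited by its own errors. Each further sweep extends the safe range by a factor $n/s$. It costs $O(nk)$ operations at step $k$, against $O(np)$ for the screening itself.

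Our results are asymptotic and assume normality. Theorem 2 excludes the case in which a positive fraction of the coefficients are tied in size. Their order of entry is then decided by the errors themselves, and we have not determined the self-noise constant. We also leave open whether Theorem 5 extends to $r\ge2$.

## REFERENCES

Blumensath, T. and Davies, M. E. (2008), "Gradient pursuits," *IEEE Transactions on Signal Processing*, 56, 2370–2382.

Davidson, K. R. and Szarek, S. J. (2001), "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Davis, C. and Kahan, W. M. (1970), "The rotation of eigenvectors by a perturbation. III," *SIAM Journal on Numerical Analysis*, 7, 1–46.

Fan, J. and Lv, J. (2008), "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

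Fletcher, A. K. and Rangan, S. (2012), "Orthogonal matching pursuit: a Brownian motion analysis," *IEEE Transactions on Signal Processing*, 60, 1010–1021.

Fletcher, A. K., Rangan, S., and Goyal, V. K. (2009), "Necessary and sufficient conditions for sparsity pattern recovery," *IEEE Transactions on Information Theory*, 55, 5758–5772.

Halperin, I. (1962), "The product of projection operators," *Acta Scientiarum Mathematicarum*, 23, 96–99.

Joseph, A. (2013), "Variable selection in high-dimension with random designs and orthogonal matching pursuit," *Journal of Machine Learning Research*, 14, 1771–1800.

Mallat, S. and Zhang, Z. (1993), "Matching pursuits with time-frequency dictionaries," *IEEE Transactions on Signal Processing*, 41, 3397–3415.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. (1987), "Matching is as easy as matrix inversion," *Combinatorica*, 7, 105–113.

Rasmussen, L. K., Lim, T. J., and Johansson, A.-L. (2000), "A matrix-algebraic approach to successive interference cancellation in CDMA," *IEEE Transactions on Communications*, 48, 145–151.

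Tiomoko, M. (2026), "Small steps or many trees? An exact theory of boosting in high dimensions," arXiv:2612.10720.

Trichard, L. G. F., Evans, J. S., and Collings, I. B. (2002), "Large system analysis of linear multistage parallel interference cancellation," *IEEE Transactions on Communications*, 50, 1778–1786.

Tropp, J. A. and Gilbert, A. C. (2007), "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Transactions on Information Theory*, 53, 4655–4666.

Wang, H. (2009), "Forward regression for ultra-high dimensional variable screening," *Journal of the American Statistical Association*, 104, 1512–1524.

— (2010), "Factor profiling for ultra high dimensional variable selection," manuscript, Peking University.

— (2012), "Factor profiled sure independence screening," *Biometrika*, 99, 15–28.

Wen, J., Zhang, R., and Yu, W. (2020), "Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery," arXiv:2008.05071.

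## APPENDIX

### Appendix A. Technical Conditions

(A1). *(Normality)* The $Z_i$, $\widetilde X_{ij}$ and $\tilde\varepsilon_i$ are mutually independent, centered and normal. Moreover, $\mathrm{cov}(Z_i)=I$, $\mathrm{var}(X_{ij})=1$, and $\min_j\tilde\sigma_j$ is bounded away from zero.

(A2). *(Factors)* The dimension $d\ge0$ is fixed and correctly specified. The eigenvalues of $B^\top B/p$ are bounded away from zero.

(A3). *(Dimensions)* We have $\log n=o(\log p)$, $s\log p=o(n)$, and $a_s^2\ge p^{-1/2}\mathrm{var}(Y_i)$.

(A4). *(No Large Ties)* We have $s\to\infty$. With $\bar a=\|a\|/\sqrt s$, every sequence of intervals of length $o(\bar a)$ contains only $o(s)$ of $a_1,\dots,a_s$.

(A5). *(Few Weakest Coefficients)* We have $\sum_{j\le s}(a_s/a_j)^2=o(\log p/\log n)$.

Condition (A3) allows the growth $\log p\asymp n^{\hbar}$, $0<\hbar<1$, assumed by Wang (2010). Its last part lets $a_s$ be smaller than any power of $1/n$. Appendix E shows that (A4) and (A5) hold for random coefficients.

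### Appendix B. Important Lemmas

We write "w.h.p." for "with probability tending to one". Matrix norms are spectral, and $O_p$ and $o_p$ terms are uniform in the indices involved. Rescale so that $\mathrm{var}(Y_i)=1$, which gives $a_s\ge p^{-1/4}$. Change the signs of columns so that $\theta_j\ge0$.

Let $\mathbb Z$ be the $n\times d$ factor matrix, and let $Q$ project onto the orthogonal complement of its columns. Given $\mathbb Z$, identify this complement with $\mathbb R^m$, where $m=n-d$. Put $x_j=Q\mathbb X_j/\tilde\sigma_j$. Write the projected noise as $a_0x_0$ with $a_0=\sigma$, where $x_0$ is auxiliary if $\sigma=0$. Then $x_0,\dots,x_p$ are independent $N(0,I_m)$ vectors. The *ideal data* are
$$u_j=x_j/\|x_j\|,\qquad y=Q\mathbb Y/\sqrt m=Ub,$$
where $U=(u_0,\dots,u_s)$ and $b_j=a_j\|x_j\|/\sqrt m$. The $b_j$ are independent of each other and of the $u_j$. We keep $a=(a_1,\dots,a_s)^\top$, and set subscripts denote subvectors or submatrices. Put
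$$G=U^\top U-I,\quad \lambda=\frac{2\log p}{n},\quad \gamma=\sqrt{\frac sn},\quad \eta=\sqrt{\frac{\log n}{n}},\quad V=\sigma^2+\Omega_r .$$
By (A3), $s\lambda\to0$ and $\eta=o(\sqrt\lambda)$. Also $b_j=a_j\{1+O_p(\eta)\}$ for $j\le s$.

For a fixed unit vector $e$, the variable $u_j^\top e$ has density $\kappa_m(1-t^2)^{(m-3)/2}$ with $\kappa_m\asymp\sqrt m$, and
$$P\big(|u_j^\top e|>x/\sqrt m\big)\le2\exp(-x^2/2). \tag{B.1}$$

The *score* of $j$ at a residual $e$ is $|u_j^\top e|$. A *run on $\mathcal I$* is PSS($r$) applied to the ideal data, with selection restricted to $\mathcal I$. As in Tropp and Gilbert (2007), we study the *oracle run*, which is the run on $\mathcal M_T$. After $k$ steps, it has selected set $A_k$, remaining set $R_k=\mathcal M_T\setminus A_k$, and residual $e_k$. We often drop $k$ from $A_k$ and $R_k$. Let $N$ be the $s\times s$ matrix with entry $G_{ij}$ if the oracle selects $i$ before $j$, and zero otherwise.

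**Lemma L1.** *Let $\Delta(w)$ be the largest norm of $(G_{ij}1\{i\prec j\})_{i,j\in\mathcal I}$, over all $\mathcal I\subset\{0,\dots,s\}$ with $|\mathcal I|\le w$ and all total orders $\prec$. Put $\omega(w)=[w\log\{\mathrm e(s+1)/w\}/n]^{1/2}$. Then $\Delta(w)=O_p\{\omega(w)\}$ uniformly in $1\le w\le s+1$. In particular, $\|G\|$ and $\|N\|$ are $O_p(\gamma)$.*

PROOF. The singular values of an $m\times w$ standard normal matrix lie within $\sqrt w+t$ of $\sqrt m$, except with probability at most $2\exp(-t^2/2)$ (Davidson and Szarek, 2001). Take $t^2=Cn\omega(w)^2$ and sum over all index sets. The total probability is at most $2\sum_{w\ge1}\exp\{-(C/2-1)w\}$, which is small for large $C$. Column norms lie between the extreme singular values. Hence every principal submatrix of $G$ of size $w$ has norm $O_p\{\omega(w)\}$, uniformly.

Now use the classical dyadic splitting: halve the ordered set repeatedly. The triangular matrix becomes a sum over levels $\ell\ge0$. The blocks at level $\ell$ occupy disjoint rows and columns, and each nonzero block lies in a principal submatrix of size at most $\min(w,2^{1-\ell}w)$. The function $\omega$ is increasing, and $\omega(2^{-\ell}w)\le\{2^{-\ell}(1+\ell)\}^{1/2}\omega(w)$. Summing over $\ell$ completes the proof.

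**Lemma L2.** *We have $e_k=Uv$ with $v_j=b_j$ for $j\in\{0\}\cup R$. In particular, $a_j=O_p(\|e_k\|)$ for $j\in R$. If $r\ge1$, then*
$$\|e_k\|^2=\sigma^2+\|a_R\|^2+\|N^ra\|^2+o_p\big(\sigma^2+\|a_R\|^2+\gamma^{2r}\|a\|^2\big).$$

PROOF. Applying $I-u_iu_i^\top$ to $Uz$ replaces $z_i$ by $-(Gz)_i$ and changes no other coordinate. Together with $\|Uv\|^2=\|v\|^2\{1+O_p(\gamma)\}$, this gives the first two claims.

Let $N_A$ be the $A\times A$ block of $N$, and let $A^c=\{0\}\cup R$. One sweep maps $z_A$ to
$$-(I+N_A^\top)^{-1}\big(N_Az_A+G_{A,A^c}b_{A^c}\big).$$
By Lemma L1, after $r$ sweeps,
$$v_A=(-N_A)^rb_A+O_p\big(\gamma^{r+1}\|a\|+\gamma\sigma+\gamma\|a_R\|\big).$$
Since $A$ is an initial segment of the oracle order, $N_A^rb_A=N^rb_A$ after padding with zeros. This differs from $N^ra$ by $O_p\{\gamma^r(\eta\|a\|+\|a_R\|)\}$. Squaring the norm completes the proof.

**Lemma L3.** *For $1\le j\le s$ and $0\le q\le s$, let $J=\{0,j\}\cup\{q+1,\dots,s\}$. Uniformly over $(j,q,k)$ with $A_k\cap J=\emptyset$,*
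$$|u_j^\top e_k-a_j|=O_p\big(\eta+\gamma a_j/\|a_J\|\big)\|e_k\| .$$

PROOF. Put $W=\sum_{i\in J}a_ix_i$ and $x'=x_j-a_jW/\|a_J\|^2$. The run on $\mathcal M_T\setminus J$ depends only on $W$ and the columns outside $J$. It is therefore independent of $x'$, which is normal with covariance at most $I$. This run agrees with the oracle while $A_k\cap J=\emptyset$. A union bound over at most $n^3$ triples gives $|x'^\top e_k|/\sqrt m=O_p(\eta)\|e_k\|$.

By Lemma L2,
$$W^\top e_k/\sqrt m=\|b_J\|^2+b_J^\top(Gv)_J=\|a_J\|^2\{1+O_p(\eta)\}+O_p(\gamma\|a_J\|\,\|e_k\|).$$
Combine the two bounds, using $\|x_j\|/\sqrt m=1+O_p(\eta)$ and $a_j=O_p(\|e_k\|)$. This completes the proof.

Lemma L3 is too weak near the end of a noiseless path, where $\|a_J\|$ is tiny. The next lemma instead absorbs the influence of variable $j$ into the random lengths of the other columns.

**Lemma L4.** *Let $H=\sum_{i=1}^sa_i^{-2}$. Uniformly over $k$ and $j\in R_k$,*
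$$|u_j^\top e_k-a_j|=O_p\big(\eta a_j\sqrt H\big)\|e_k\|+O_p(\gamma^2a_j).$$

PROOF. Fix $j$ and put $\mathcal I=\mathcal M_T\setminus\{j\}$. Write $u_j=U_{\mathcal I}h+g$ with $g\perp U_{\mathcal I}$, and put $\psi=b_jh$. Then
$$y=\tilde y+b_jg,\qquad \tilde y=b_0u_0+U_{\mathcal I}(b_{\mathcal I}+\psi).$$
The term $b_jg$ affects no score in $\mathcal I$ and is unchanged by sweeps through $\mathcal I$. So while $j\in R_k$, we have $e_k=\tilde e_k+b_jg$, where $\tilde e_k$ is the residual of the run on $\mathcal I$ with response $\tilde y$. Here $u_j^\top g=1-O_p(\gamma^2)$ and $\|\tilde e_k\|=O_p(\|e_k\|)$. As $a_j^2H\ge1$, it suffices to prove
$$|u_j^\top\tilde e_k|=O_p\big(\eta a_j\sqrt H\big)\|\tilde e_k\|. \tag{B.2}$$

The rows of $(U_{\mathcal I}^\top U_{\mathcal I})^{-1}U_{\mathcal I}^\top$ are independent of $u_j$, and have norm at most 2 when $\|G\|\le1/2$. By (B.1), there is a constant $C\ge1$ such that, w.h.p., for all $j$,
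$$m\sum_{i\in\mathcal I}\psi_i^2/a_i^2\le D:=Ca_j^2H\log n,\qquad b_i\ge3a_i/4\quad(i\in\mathcal I). \tag{B.3}$$

Let $\mathcal E$ be the set of $z$ for which the run on $\mathcal I$ with response $b_0u_0+U_{\mathcal I}z$ has a residual $e$ with $|u_j^\top e|>(20D/m)^{1/2}\|e\|$. At $z=b_{\mathcal I}$, this run is independent of $u_j$. Thus (B.1) gives $P(b_{\mathcal I}\in\mathcal E)\le2s\exp(-10D)$. If $D>m/16$, then $\mathcal E$ is empty. Otherwise (B.3) implies $|\psi_i|\le a_i/4$.

Given $(U,b_0,b_j)$, both $\mathcal E$ and $\psi$ are fixed, and $b_{\mathcal I}$ has density $\phi=\prod_i\phi_i$ with
$$\phi_i(t)\propto t^{m-1}\exp\{-mt^2/(2a_i^2)\},\qquad t>0.$$
On $[a_i/2,\infty)$ we have $(\log\phi_i)''\ge-5m/a_i^2$. Hence, if $z_i-\psi_i\ge3a_i/4$ for all $i$,
$$\phi(z-\psi)\le\exp(5D/2)\{\phi(z)\phi(z-2\psi)\}^{1/2}.$$
Integrate over such $z\in\mathcal E$, apply Cauchy's inequality, and average over $(U,b_0,b_j)$. This gives
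$$P\big\{b_{\mathcal I}+\psi\in\mathcal E\text{ and (B.3) holds}\big\}\le\exp(5D/2)\,P(b_{\mathcal I}\in\mathcal E)^{1/2}\le\sqrt{2s}\,n^{-5/2}.$$
The sum over $j$ tends to zero, which proves (B.2) and completes the proof.

**Lemma L5.** *(i) Fix $0<\epsilon<1$. W.h.p., for every unit vector $e$, at least $n$ indices $j>s$ satisfy $|u_j^\top e|\ge(1-\epsilon)\sqrt\lambda$. (ii) Uniformly in $0\le k\le s$, $\max_{j>s}|u_j^\top e_k|=\{1+o_p(1)\}\sqrt\lambda\,\|e_k\|$.*

PROOF. For fixed $e$, the number of irrelevant scores above $(1-\epsilon/2)\sqrt\lambda$ is binomial. Its mean is $p^{1-(1-\epsilon/2)^2+o(1)}\ge p^{\epsilon/2}$, so it is below $n$ with probability at most $\exp(-p^{\epsilon/2}/8)$. A union bound over a $(1/n)$-net with at most $(3n)^n$ points proves (i). This also gives the lower bound in (ii). The upper bound follows from (B.1) and a union bound, since the $e_k$ are independent of the irrelevant columns. This completes the proof.

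**Lemma L6.** *For any common list of at most $n$ selected variables, the actual scores and residuals, divided by $\sqrt m$, differ from the ideal ones by $O_p(np^{-1/2})$. W.h.p., the actual path agrees with the oracle run until its first irrelevant selection.*

PROOF. Write
$$\mathbb X\mathbb X^\top/p=\mathbb Z(B^\top B/p)\mathbb Z^\top+\Big(p^{-1}\sum_j\tilde\sigma_j^2\Big)I+\Xi .$$
The entries of $\Xi$ have mean zero and variance $O(1/p)$, so $\|\Xi\|=O_p(np^{-1/2})$. The sum of the first two terms has the column space of $\mathbb Z$ as its leading eigenspace, with eigengap at least $cn$ w.h.p., for some $c>0$. The theorem of Davis and Kahan (1970) bounds $\|\widehat Q-Q\|$ by a constant times $\|\Xi\|$ over this gap. So $\|\widehat Q-Q\|=O_p(p^{-1/2})$.

Since $\log p=o(n)$, chi-square tail bounds give $\max_j\|\mathbb X_j\|/\|Q\mathbb X_j\|=O_p(1)$. Hence $\max_j\|\hat u_j-u_j\|$ and $\|\widehat{\mathbb Y}/\sqrt m-y\|$ are $O_p(p^{-1/2})$. Telescoping the product in (2.2) proves the first claim.

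For the second, it suffices to show that each oracle winner leads the other remaining relevant variables by $p^{-1/3}$. We use an isolation argument in the spirit of Mulmuley et al. (1987). Condition on $(U,b_0)$ with $\|G\|\le1/2$, and fix $j\le s$. Let $\nu$ be column $j$ of $(U_{\mathcal M_T}^\top U_{\mathcal M_T})^{-1}$, so that $\|\nu\|\le2$.

Adding $t\nu$ to $(b_1,\dots,b_s)$ changes neither the selections nor the winning scores of the run on $\mathcal M_T\setminus\{j\}$. It shifts $u_j^\top e$ by $t$ at every residual $e$ of that run. So on each line in direction $\nu$, the values of $t$ for which $j$ ever comes within $p^{-1/3}$ of the winning score have measure at most $4sp^{-1/3}$.

On such a line, the joint density $\phi=\prod_{i=1}^s\phi_i$ is at most $\frac12\int|\partial_\nu\phi|\,dt$. Each $\phi_i$ is unimodal with maximum $O(\sqrt n/a_i)$. Integrating over the lines bounds the probability of a near tie by
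$$4sp^{-1/3}\sum_i|\nu_i|\max\phi_i=O(n^2p^{-1/12}).$$
The sum over $j$ tends to zero. This completes the proof.

### Appendix C. The Size of the Residual

We prove, under the assumptions of Theorem 1 or under (A1)–(A4), that
$$\{1-o_p(1)\}V\le\|e_k\|^2\le\{1+o_p(1)\}\big(V+\|a_{R_k}\|^2\big). \tag{C.1}$$
For $r=0$, this follows from $e_k=y$. For $r\ge1$ and $\gamma^{2r}\|a\|^2=o(\sigma^2)$, it follows from Lemma L2, because $\Omega_r$ and $\|N^ra\|^2$ are both $O_p(\gamma^{2r}\|a\|^2)$. Passing to subsequences, we may therefore assume $r\ge1$, (A4), and $\sigma=O(\|a\|)$.

By (A4), for each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that
$$a_{\lceil(1-\epsilon)s\rceil}\ge c_\epsilon\bar a\quad\text{for all large }n. \tag{C.2}$$
Taking $\epsilon=1/2$ shows that $\Omega_r\asymp\gamma^{2r}\|a\|^2$. By Lemma L2, it remains to prove
$$\|N^ra\|^2=\Omega_r+o_p(\gamma^{2r}\|a\|^2). \tag{C.3}$$
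Let $N_0=(G_{ij}1\{i<j\})_{1\le i,j\le s}$. We first replace $N$ by $N_0$, and then evaluate $\|N_0^ra\|$.

**The 1st Step.** Fix $0<\epsilon<1/8$ and put $q=\lfloor(1-\epsilon)s\rfloor$. By (C.2), $\sum_{i>q}a_i^2\asymp\|a\|^2$. Also $\|e_k\|\le\|y\|=O_p(\sqrt s\,\bar a)$ and $\eta\sqrt s\to0$. Let $k^*$ be the first step at which an index above $q$ is selected. Lemma L3 gives a deterministic $\delta\to0$ such that, w.h.p.,
$$|u_j^\top e_k-a_j|\le\delta(\bar a+a_j)\quad\text{for all }k<k^*\text{ and }j\in R_k .$$

Call a pair $j<i$ an inversion if $i$ is selected before $j$. If $i$ is selected by step $k^*$, comparing the two scores gives $a_j-a_i\le3\delta(\bar a+a_i)$. If $a_i\ge\bar a/\sqrt\delta$, then $i\le\delta s$. Otherwise $a_j-a_i\le6\sqrt\delta\,\bar a$, and (A4) applies. In both cases $i-j=o(s)$, uniformly.

Applying this to the index selected at step $k^*$ shows that all indices remaining afterwards exceed $q-o(s)$. So w.h.p. every inversion has $i-j\le w:=\lceil2\epsilon s\rceil$.

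The matrix $N-N_0$ is supported on inversions. It is thus block tridiagonal for consecutive blocks of length $w$, and each block has norm at most $2\Delta(2w)$. By Lemma L1, w.h.p.,
$$\|N-N_0\|\le6\Delta(2w)=O_p\big\{\gamma\sqrt{\epsilon\log(1/\epsilon)}\big\},$$
where the implied bound does not depend on $\epsilon$. Hence $\|N-N_0\|=o_p(\gamma)$, and $\|N^r-N_0^r\|=o_p(\gamma^r)$.

**The 2nd Step.** Put $z^{(t)}=N_0^ta$ and $S_t(i)=\sum_{l\ge i}(z_l^{(t)})^2$. We show by induction on $t$ that, uniformly in $i$,
$$S_t(i)=m^{-t}\sum_{j\ge i}\binom{j-i}{t}a_j^2+o_p(\gamma^{2t}\|a\|^2). \tag{C.4}$$
The case $t=0$ is trivial. The coordinate $z_i^{(t)}$ depends only on $u_i,\dots,u_s$. Therefore $z_l^{(t+1)}=u_l^\top g_l$, where $g_l=\sum_{i>l}z_i^{(t)}u_i$ depends only on $u_{l+1},\dots,u_s$. By Lemma L1, $\|g_l\|^2=S_t(l+1)\{1+O_p(\gamma)\}$. By (C.4), this is w.h.p. at most $2\gamma^{2t}\|a\|^2$ for all $l$.

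Taken in decreasing order of $l$, the variables
$$\big\{(u_l^\top g_l)^2-\|g_l\|^2/m\big\}\,1\big\{\|g_l\|^2\le2\gamma^{2t}\|a\|^2\big\}$$
are martingale differences. Their total variance is at most $12s\gamma^{4t}\|a\|^4/m^2=O(\gamma^{4t+4}\|a\|^4/s)$. Since $s\to\infty$, Doob's inequality gives
$$S_{t+1}(i)=m^{-1}\sum_{l\ge i}S_t(l+1)+o_p(\gamma^{2t+2}\|a\|^2).$$
The identity $\sum_{l=i}^{j-1}\binom{j-l-1}{t}=\binom{j-i}{t+1}$ finishes the induction. Taking $t=r$ and $i=1$, and using the first step, proves (C.3).

### Appendix D. Proof of Theorems 1, 2 and 4

Under the assumptions of Theorem 1, $V\sim\sigma^2$. So in all cases we may state the threshold in terms of $\rho_r=a_s^2/(\lambda V)$. Moreover, (C.1) holds, and either (A5) holds or $\gamma^2V=o(\sigma^2)$.

**The 1st Step.** Put $\tau=\min(a_s,\sqrt{\lambda V})$. We claim that, uniformly in $k$ and $j\in R_k$,
$$|u_j^\top e_k-a_j|=o_p\big(\sqrt\lambda\,a_j/\tau\big)\|e_k\|. \tag{D.1}$$
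Under (A5), $\eta\sqrt H=o(\sqrt\lambda/a_s)$. Also $\sqrt\lambda\|e_k\|/\tau\ge1-o_p(1)$ by (C.1). Lemma L4 then gives (D.1). If instead $\gamma^2V=o(\sigma^2)$, use Lemma L3 with $q=s$ and
$$\eta+\gamma a_j/\sigma=o\big(\sqrt\lambda+a_j/\sqrt V\big)=o\big(\sqrt\lambda\,a_j/\tau\big).$$

**The 2nd Step.** For $k<s$, put $\mu_k=\|a_R\|^2/|R|\ge a_s^2$. By (C.1) and $s\lambda\to0$,
$$\lambda\|e_k\|^2\le\{1+o_p(1)\}\lambda V+o_p(\mu_k)\le\big[\{1+o_p(1)\}/\rho_r+o_p(1)\big]\mu_k. \tag{D.2}$$
If $\liminf\rho_r>0$, we also have
$$\max_{j\in R}(u_j^\top e_k)^2\ge\{1-o_p(1)\}\mu_k. \tag{D.3}$$
To see this, first suppose $\|a_R\|^2>\gamma V$. Then $U_R^\top e_k=b_R+(Gv)_R$, and $\|Gv\|=O_p(\sqrt\gamma\,\|a_R\|)$ by (C.1). So the average squared score over $R$ is $\{1+o_p(1)\}\mu_k$. Next suppose $\|a_R\|^2\le\gamma V$. Then $\|e_k\|^2=O_p(V)$ and $\tau\asymp\sqrt{\lambda V}$. So (D.1) gives $u_j^\top e_k=a_j\{1+o_p(1)\}$ for all $j\in R$.

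**The 3rd Step.** Each comparison below holds with a margin of order at least $\sqrt{\lambda V}$. Since $V\ge n^{-r}a_s^2$ for large $n$, this margin is at least $p^{-1/4-o(1)}$. By Lemma L6, the comparisons carry over to the actual data.

Suppose $\liminf\rho_r>1$. By (D.2), (D.3) and Lemma L5(ii), the best relevant score exceeds every irrelevant score at each $k<s$. Hence $\mathcal M_{(s)}=\mathcal M_T$ w.h.p.

Suppose $\limsup\rho_r<1$. Then $\tau=a_s$ for large $n$. Whenever $s\in R_k$, (C.1) and (D.1) give
$$|u_s^\top e_k|\le\{\sqrt{\rho_r}+o_p(1)\}\sqrt\lambda\,\|e_k\|. \tag{D.4}$$
By Lemma L5(ii), w.h.p. an irrelevant variable enters before variable $s$. This proves Theorems 1 and 2.

Finally, suppose $\liminf\rho_r>1+\epsilon$. By (D.2) and (D.3), the stopping rule does not stop at any $k<s$. By Lemma L5(ii), it stops at $k=s$. This proves Theorem 4.

### Appendix E. Proof of Theorem 3

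Take the $\xi_j$ from one infinite sequence. The strong law and the Glivenko–Cantelli theorem give (A4) almost surely. Since $P(|\xi_1|\le t)\sim2f(0)t$ as $t\to0$, the variable $sa_s$ converges in law to an exponential variable. On the original scale, $\mathrm{var}(Y_i\mid\xi)=O_p(s^2)$, so (A3) holds w.h.p.

On the event $\epsilon\le sa_s\le1/\epsilon$,
$$\sum_j(a_s/a_j)^2\le(\epsilon s)^{-2}\sum_j\xi_j^{-2}1\{|\xi_j|\ge\epsilon/s\}.$$
The right side has expectation $O(\epsilon^{-3})$. Thus $\sum_j(a_s/a_j)^2=O_p(1)$. Every subsequence therefore has a further subsequence along which (A3)–(A5) hold almost surely. Applying Theorem 2 conditionally on $\xi$ gives, for each $0<\delta<1$,
$$P(\rho_r>1+\delta)-o(1)\le P(\mathcal M_{(s)}=\mathcal M_T)\le P(\rho_r>1-\delta)+o(1).$$

The sum $\sum_j\binom{j-1}{r}a_j^2$ adds up the smallest $\xi_i^2$ in each subset of size $r+1$. By the strong law for U-statistics, $\Omega_r\sim c_rs^{r+1}/n^r$ almost surely. Put $t_n^2=\lambda(\sigma^2+c_rs^{r+1}/n^r)$, which tends to zero. Then $\rho_r\sim a_s^2/t_n^2$.

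Along any subsequence with $st_n\to L\in[0,\infty]$, and for any $x>0$,
$$P(a_s>xt_n)=\{1-P(|\xi_1|\le xt_n)\}^s\to\exp\{-2f(0)xL\}.$$
Letting $\delta\to0$ completes the proof.

### Appendix F. Proof of Theorem 5

We may assume $K\ge s+2$. Fix $0<\epsilon<1/20$ with $\limsup\sqrt{\rho_1}<1-4\epsilon$.

**The 1st Step.** By Appendix D, w.h.p. the actual path follows the oracle for some $k_0$ steps and then selects an irrelevant variable, while $s\in R=R_{k_0}$. At this point every remaining relevant score is at most $\{1+o_p(1)\}\sqrt\lambda\|e_{k_0}\|$. So (D.2) and (D.3) give $\mu_{k_0}\le2\lambda V\le Ca_s^2$ for a constant $C$. At least half of $R$ then has $a_j^2\le2Ca_s^2$, and (A5) gives
$$|R|\le\bar h:=4C\sum_j(a_s/a_j)^2=o(\log p/\log n).$$

Let $\mathcal S$ be the span of $e_{k_0}/\|e_{k_0}\|$ and the $u_i$ with $i\in R\setminus\{s\}$. The Gram matrix of these vectors is $I+o_p(1)$, because $\|G\|=o_p(1)$ and $s\lambda\to0$. By (B.1), $\sum_{i\in R}G_{is}^2=O_p(\bar h\eta^2)=o_p(\lambda)$. Together with (D.4), this shows that the projection of $u_s$ onto $\mathcal S$ satisfies, w.h.p.,
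$$\|P_{\mathcal S}u_s\|\le(1-4\epsilon)\sqrt\lambda. \tag{F.1}$$
Let $\zeta$ be the distance from $e_{k_0}$ to the span of those $u_i$. The same Gram matrix gives $\zeta=\{1+o_p(1)\}\|e_{k_0}\|$, so $\zeta\ge p^{-1/4}/2$ w.h.p.

**The 2nd Step.** Condition on $x_0,\dots,x_s$. A *schedule* consists of a value $k_0$ with $s\in R_{k_0}$ and $|R_{k_0}|\le\bar h$, together with distinct entry times in $(k_0,K]$ for some members of $R_{k_0}\setminus\{s\}$. There are at most $s(K+1)^{\bar h}=p^{o(1)}$ schedules. Define $\mathcal S$ and $\zeta$ for each as above.

The *scheduled run* uses the ideal data and follows the oracle for $k_0$ steps. Afterwards it makes the scheduled selections, and takes the best unselected irrelevant variable at all other times. We claim that, w.h.p., all its residuals $e$ from step $k_0$ to step $K$ satisfy the following, for every schedule.

(a) $|u_s^\top e|\le(\|P_{\mathcal S}u_s\|+\epsilon\sqrt\lambda)\|e\|$.

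(b) $\|e\|\ge p^{-1/100}\zeta$.

(c) The best unselected irrelevant score exceeds the second best by at least $p^{-1/5}\|e\|$.

For (a), rotate all irrelevant columns by an orthogonal map that fixes $\mathcal S$ pointwise. This preserves their law and, since $r=1$, rotates $e$ in the same way. So the component of $e$ orthogonal to $\mathcal S$ has a uniform direction. By (B.1), (a) fails with probability at most $p^{-\epsilon^2+o(1)}$, even after summing over steps and schedules.

For (b), project out the $u_i$ with $i\in R\setminus\{s\}$, leaving dimension $m'\ge m-\bar h$. The image of $e-e_{k_0}$ lies in the span of $K$ projected irrelevant columns. For any fixed $K$ columns, the squared distance from the image of $e_{k_0}$ to their span is $\zeta^2$ times a $\mathrm{Beta}\{(m'-K)/2,K/2\}$ variable. For $x\le1$, this variable is below $x^2$ with probability at most $2^nx^{n/2}$. Take $x=p^{-1/100}$, and sum over at most $sp^K$ choices of $k_0$ and the columns. The total tends to zero because $K=o(n)$.

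For (c), suppose that $j$ is the runner-up and is too close. The scheduled run with column $j$ deleted then has the same residual and winner, and that run is independent of $u_j$. By Lemma L5(i), we need only consider winning scores of at least $(1-\epsilon)\sqrt\lambda\|e\|$. In the corresponding window, the density of $|u_j^\top e|/\|e\|$ is at most $p^{-(1-\epsilon)^2+o(1)}$. Summing over $j$, steps and schedules bounds the probability by $p^{2\epsilon-1/5+o(1)}\to0$.

**The 3rd Step.** On these events, suppose the actual path selects $s$ at a step $k_1\le K$. Take the schedule formed by its $k_0$ and its relevant selections between $k_0$ and $k_1$. By (b), the gaps in (c) are at least $p^{-0.46}/2$, which dominates the error in Lemma L6. By induction, the actual path equals the scheduled run through step $k_1-1$.

At that point, (a) and (F.1) bound the score of $s$ by $(1-3\epsilon)\sqrt\lambda\|e\|$. By Lemma L5(i), an unselected irrelevant variable has score at least $(1-\epsilon)\sqrt\lambda\|e\|$. By (b), this difference also dominates the error in Lemma L6. Hence $s$ is not selected at step $k_1$, a contradiction. This completes the proof.
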